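\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\order}{\mathcal{O}}
\newcommand{\MR}{\mathfrak{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lh}{\widehat{L}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ber}{Bern}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Minimax Regret of Label Efficient Prediction\\ with Low Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with $K$ experts over $T$ rounds when only $n$ loss vectors may be observed.
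Given bounds $Q^*$ on the quadratic variation of the best expert and $Q\ge T/n$ on that of all the
experts together, we show that the minimax regret is of order
$\min\{T,\sqrt{Q^*T\log\kappa/n}+T\log\kappa/n\}$, where $\kappa=\min\{K,\,2+Q/(Q^*+T/n)\}$.
The number of experts in earlier bounds can thus be replaced by a ratio of variations.
We also find the leading constant. As $\kappa\to\infty$, uniformly in all the parameters, the
minimax regret is $1+o(1)$ times an explicit expression in the binary relative entropy. This
expression is asymptotic to $\sqrt{2Q^*T\log\kappa/n}$ when the square root term dominates.
We then give a parameter-free algorithm whose only extra cost is a term $\log(1+nQ^*/T)$ added to
$\log\kappa$, and show that this term cannot be removed. These results answer the questions on
label efficient prediction left open by Mitra and Gopalan.
\end{abstract}

\section{Introduction}

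The regret of an online learner depends on how irregular the losses are and on how much of them it
gets to see. Label efficient prediction \citep{cls} isolates the second effect. The learner chooses
among $K$ experts for $T$ rounds and may observe their losses in only $n$ rounds. The worst-case
regret is of order $T\sqrt{\log K/n}$. It is natural to ask how far this falls when the losses vary
little.

With full information, this question has a long history. \citet{hk} bounded the regret by the
quadratic variation of the losses. Optimistic gradient descent \citep{chiang,rs} has regret
$\order(\sqrt Q+1)$, where $Q$ is the variation summed over all the experts. \citet{sl} obtained
$\order(\sqrt{Q^*\log K}+\log K)$, where $Q^*$ is the variation of the best expert alone, with a
learning rate tuned to $Q^*$. \citet{clw} removed the tuning at the price of replacing $\log K$ by
$\log(KT)$.

\citet{mg} brought the question to the label efficient game. Write $\tau=T/n$. Their main theorem
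bounds the regret by $\tau\log(KT)/\eta+18\eta Q^*$ for learning rates $\eta\le1/(162K)$. The best
choice of $\eta$ gives order $\sqrt{Q^*\tau\log(KT)}+K\tau\log(KT)$. They asked for a $Q^*$ bound
valid in all regimes, for a parameter-free version, and for lower bounds in terms of $Q^*$. They
also left a gap of $\sqrt K$ between their upper and lower bounds in terms of $Q$.

The term linear in $K$ can already be avoided by running the full information algorithms above on a
random sample of the rounds. We regard the resulting bounds, listed in Table~\ref{tab}, as the state
of the art. They are not optimal in general, either in order or in constant. Our contributions are
the following.

\begin{enumerate}
\item We determine the minimax regret under joint bounds on $Q^*$ and $Q$, up to universal constants
(Theorem~\ref{thm:main}(a)). The correct logarithm is $\log\kappa$, with
$\kappa=\min\{K,2+Q/(Q^*+\tau)\}$. This improves on the best of the earlier bounds by an unbounded
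factor and closes the $\sqrt K$ gap.
\item We determine the minimax regret up to a factor $1+o(1)$ as $\kappa\to\infty$
(Theorem~\ref{thm:main}(b)). The convergence is uniform over all horizons, budgets and levels of
variation. When only $Q^*$ is constrained, the optimum is attained by the Prod update of \citet{cms},
without optimism or any estimate of the mean losses.
\item We give a parameter-free algorithm which keeps the dimension-free guarantee
(Theorem~\ref{thm:free}), and prove that its additional logarithm is necessary
(Theorem~\ref{thm:price}).
\end{enumerate}

\paragraph{Problem Setup and Notation}
Let $K\ge2$ and $1\le n\le T$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round
$t$ the learner draws an expert $i_t$ from a distribution $x_t$ in the simplex $\Omega$, and decides
whether to query ($d_t=1$) or not ($d_t=0$). It sees $\ell_t$ if it queries, and nothing otherwise.
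At most $n$ queries are allowed. Put
\[
\Lh=\sum_t\ell_{t,i_t},\qquad \mu_i=\frac1T\sum_t\ell_{t,i},\qquad
Q_i=\sum_t(\ell_{t,i}-\mu_i)^2,\qquad Q=\sum_iQ_i .
\]
The regret is $R_T=\Lh-T\min_i\mu_i$, and $Q^*$ is the least $Q_i$ among the experts minimizing
$\mu_i$. For $0\le V\le T/4$ and $\max\{V,\tau\}\le W\le\infty$, let $\cV(V,W)$ be the set of loss
sequences with $Q^*\le V$ and $Q\le W$. Define
\[
\MR=\inf_{\text{learners}}\ \sup_{\cV(V,W)}\Ex[R_T],\qquad
\kappa=\min\Big\{K,\ 2+\frac{W}{V+\tau}\Big\},\qquad \lambda=\log\kappa .
\]
Logarithms are natural, and $\kl(p,q)$ is the relative entropy of $\Ber(p)$ with respect to
$\Ber(q)$. The constants in $\order(\cdot)$ and $\Theta(\cdot)$ are universal.

Like that of \citet{mg}, our algorithms query independently with probability $\epsilon=n/T$, so they
meet the budget in expectation. Their guarantees hold for every real $n\in(0,T]$.
Lemma~\ref{lem:budget} converts them to a hard budget. The quantity $\MR$ and all lower bounds refer
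to a hard budget, with arbitrary adaptive query times.

\section{Key Ideas and Algorithms}\label{sec:alg}

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
\textsc{Reference} & \textsc{Order of the regret bound} & \textsc{Tuned to}\\
\midrule
\citet{mg} & $\sqrt{Q^*\tau\log(KT)}+K\tau\log(KT)$ & $Q^*$\\
\citet{sl}, sampled & $\sqrt{Q^*\tau\log K}+\tau\log K$ & $Q^*$\\
\citet{chiang}, sampled & $\sqrt{Q\tau}+\tau$ & $Q$\\
\citet{clw}, sampled & $\sqrt{Q^*\tau\log(Kn)}+\tau\log(Kn)$ & nothing\\
\midrule
Theorem~\ref{thm:main} (optimal) & $\sqrt{Q^*\tau\log\kappa}+\tau\log\kappa$ & $Q^*,Q$\\
Theorem~\ref{thm:free} & $\sqrt{Q^*\tau\Lambda}+\tau\Lambda$ & nothing\\
\bottomrule
\end{tabular}
\caption{Variation bounds for label efficient prediction. Here $\tau=T/n$ and
$\Lambda=\log\kappa+\log(1+Q^*/\tau)$.}\label{tab}
\end{table}

\paragraph{Geometric Means}
Fix $a>1$ and regard $a-\ell_{t,i}$ as the return of an asset. Weighting the experts by their
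compounded returns gives the Prod update with learning rate $1/a$. The learner's geometric mean
return is then nearly that of every expert. The analysis of \citet{cms} expands the logarithm at loss
zero, which produces the uncentered sum $\sum_t\ell_{t,i}^2$. We instead use that the learner's
arithmetic mean is at least its geometric mean. What remains is the gap between the two means of the
best expert, and this gap is controlled by its centered variation. The resulting expression has the
dual form of the relative entropy index used in stochastic bandits by \citet{ht}.

\paragraph{Paying Only for Experts That Move}
The factor $\log K$ arises because each expert contributes one unit to the initial potential. We
replace the weight $N$ of an expert by
\[
G(N)=\begin{cases}0,&N\le1,\\ N-1-\log N,&N\ge1.\end{cases}
\]
An expert now costs nothing at the start. The curvature of $G$ instead charges it for the movement of
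its losses, and these charges add up to a multiple of $Q$. As a function of $\log N\ge0$, the penalty
$G$ is first quadratic and then exponential. In this it resembles the interpolation between additive
and multiplicative updates of \citet{ghs}.

\paragraph{A Potential That Certifies the Learner's Loss}
Let $A\subset(1,\infty)$ be finite. For each $a\in A$, let the penalty $H_a$ be either $\beta_aG$ with
$\beta_a>0$, or a positive multiple of the identity, in which case we put $\beta_a=0$. For a list
$Z=(z_1,\dots,z_j)$ of loss vectors and $0\le\phi\le j$, define
\begin{gather*}
N_{a,i}(Z,\phi)=\prod_{s=1}^j\frac{a-z_{s,i}}{a-\phi/j},\qquad
\gamma=\sum_{a\in A}\frac{\beta_a}{2(a-1)^2},\\
\Phi(Z)=\max_{0\le\phi\le j}\Big\{\phi-\sum_{a\in A}\sum_{i=1}^KH_a\big(N_{a,i}(Z,\phi)\big)\Big\}.
\end{gather*}
An empty product is $1$. We write $Z\circ z$ for the list $Z$ with $z$ appended. Think of $\phi$ as a
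candidate for the learner's total loss, which is penalized if some expert has done much better. We
derive the learner's move from $\Phi$ by the minimax theorem, as in the relaxations of \citet{rss}.
The last observed vector serves as an optimistic message $m$, as in \citet{chiang}.

\subsection{Main Algorithms}

Algorithm~\ref{alg:prod} is used when $\kappa=K$, and takes time $\order(K)$ per round.
Algorithm~\ref{alg:pot} is used when $\kappa<K$. It solves one convex--concave saddle point problem
in dimension $K$ after each query.

\begin{algorithm}[H]
\caption{\textsc{Sampled Prod}}\label{alg:prod}
\begin{algorithmic}[1]
\State \textbf{Input:} $a>1$, $\epsilon$. \textbf{Initialize:} $w_i=1$ for all $i$.
\For{$t=1,\dots,T$}
\State Play $i_t\sim x_t$, where $x_{t,i}\propto w_i$, and draw $d_t\sim\Ber(\epsilon)$.
\State If $d_t=1$, observe $\ell_t$ and set $w_i\gets w_i(a-\ell_{t,i})$ for all $i$.
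\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Dimension-Free Label Efficient Prediction}}\label{alg:pot}
\begin{algorithmic}[1]
\State \textbf{Input:} $(H_a)_{a\in A}$, $\epsilon$. \textbf{Initialize:} $Z=\emptyset$.
\For{$t=1,\dots,T$}
\State If nothing has been observed yet, let $x_t$ be uniform. Otherwise take
\Statex \hspace{5em}$x_t\in\argmax_{x\in\Omega}\ \min_{z\in[0,1]^K}
\big\{\Phi(Z\circ z)+\gamma\|z-m\|_2^2-\inn{x,z}\big\}$.
\State Play $i_t\sim x_t$ and draw $d_t\sim\Ber(\epsilon)$.
\If{$d_t=1$}
\State Observe $\ell_t$ and set $m\gets\ell_t$. Unless this is the first query, set
$Z\gets Z\circ\ell_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Results and Analysis}\label{sec:results}

The minimax regret is described by the following function. For $0\le v\le1/4$ and $c>0$, let
\begin{equation}\label{eq:Delta}
\Delta(v,c)=\max\big\{q-p:\ 0\le p\le\tfrac12,\ \ p(1-p)\le v,\ \ p\le q\le1,\ \ \kl(p,q)\le c\big\}.
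\end{equation}
The feasible set is compact, so the maximum is attained. We first record some elementary properties.
Proofs for this section are in Appendices~\ref{app:main} and~\ref{app:free}.

\begin{lemma}\label{lem:Delta}
The function $\Delta$ satisfies:
\begin{enumerate}
\item[(i)] $\max\{1-e^{-c},\sqrt{2vc/(1+2c)}\}\le\Delta(v,c)\le\min\{1,\sqrt{2vc}+c\}$;
\item[(ii)] $\Delta(v,c)\le\Delta(v,\theta c)\le\theta\Delta(v,c)$ for $\theta\ge1$;
\item[(iii)] $\Delta(v,c)\le1-e^{-c}+\sqrt{pq}$ for any maximizer $(p,q)$ in \eqref{eq:Delta}.
\end{enumerate}
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $1\le n\le T$, $0\le V\le T/4$ and $\max\{V,\tau\}\le W\le\infty$.
\begin{enumerate}
\item[(a)] For all such parameters,
\[
\MR=\Theta\bigg(\min\bigg\{T,\ \sqrt{\frac{VT\log\kappa}{n}}+\frac{T\log\kappa}{n}\bigg\}\bigg).
\]
\item[(b)] As $\kappa\to\infty$,
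\[
\MR=(1+o(1))\;T\,\Delta\Big(\frac VT,\frac{\log\kappa}{n}\Big),
\]
where the $o(1)$ term is bounded in absolute value by a function of $\kappa$ alone that tends to zero.
\end{enumerate}
\end{theorem}

Three special cases are worth noting.
\begin{itemize}
\item If $\kappa\to\infty$ and $V/(\tau\log\kappa)\to\infty$, then Lemma~\ref{lem:Delta}(i) gives
$\MR\sim\sqrt{2VT\log\kappa/n}$.
\item If $\kappa\to\infty$ and $V=0$, then $\MR\sim T(1-\kappa^{-1/n})$.
\item The choice $V=\min\{W,T/4\}$ constrains only $Q$. In particular, for $\tau\le W\le T/4$, the
minimax regret over sequences with $Q\le W$ is $\Theta(\sqrt{WT/n})$ for every $K$.
\end{itemize}

For a concrete comparison, take $n\ge4\log K$, $Q^*=\tau\log K$ and $Q=\tau\log^2K$. Each of the four
earlier bounds in Table~\ref{tab} is at least of order $\tau\log K$. Theorem~\ref{thm:main} gives
$\tau\sqrt{\log K\log\log K}$, and so does the parameter-free Theorem~\ref{thm:free}.

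The sharp constant in the upper bound comes from the next lemma. Its point is that a single value of
$a$ serves every distribution of small variance, whatever its mean.

\begin{lemma}\label{lem:key}
Let $(p,q)$ be a maximizer in \eqref{eq:Delta}, and put $a_0(v,c)=1+p(1-q)/(q-p)$. Then $a_0>1$ if
$v>0$. Moreover, let $a=a_0+h>1$ with $h\ge0$. Every random variable $X\in[0,1]$ with $\Var X\le v$
satisfies
\[
a-\Ex X-e^{-c}\exp\big(\Ex\log(a-X)\big)\le\Delta(v,c)+ch .
\]
\end{lemma}

\begin{theorem}\label{thm:prod}
Let $0<V\le T/4$. Whenever $Q^*\le V$, Algorithm~\ref{alg:prod} with $a=a_0(V/T,\log K/n)$ satisfies
\[
\Ex[R_T]\le T\Delta\Big(\frac VT,\frac{\log K}{n}\Big)\le\sqrt{\frac{2VT\log K}{n}}+\frac{T\log K}{n}.
\]
For $V=0$ and any $h>0$, the choice $a=1+h$ gives the same bound plus $h\tau\log K$.
\end{theorem}

To pass from $K$ to $\kappa$ we need two facts about the potential. The first says that its growth
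pays for the learner's loss. The second compares it with any expert.

\begin{lemma}\label{lem:step}
For every list $Z$ and every $m\in[0,1]^K$, the maximizer $x$ in Algorithm~\ref{alg:pot} satisfies
\[
\inn{x,z}\le\Phi(Z\circ z)-\Phi(Z)+\gamma\|z-m\|_2^2\qquad\text{for all }z\in[0,1]^K .
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
Suppose that $H_a\ge\beta G$ for some $a\in A$ and $\beta>0$. For $\rho>0$, let
$\psi(y)=a-\rho-\rho\log\frac{a-y}{\rho}$. Then $\psi(y)\ge y$ on $[0,1]$, and for every expert $i$,
\[
\Phi(Z)\le\sum_s\psi(z_{s,i})+\rho\log(1+\rho/\beta).
\]
\end{lemma}

\begin{theorem}\label{thm:dimfree}
Let $0\le V\le T/4$, and let $\kappa\ge2$ be any number. Put $\lambda=\log\kappa$,
$\kappa'=\kappa(1+\lambda)^2$ and $\lambda'=\log(1+\kappa')$. Run Algorithm~\ref{alg:pot} with
$A=\{a\}$, where
\[
a=a_0\Big(\frac VT,\frac{\lambda'}{n}\Big)+\frac{\sqrt{1+V/\tau}}{1+\lambda},\qquad
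H_a=\frac{a}{\kappa'}\,G .
\]
For any number of experts, and whenever $Q^*\le V$ and $Q\le\kappa(V+\tau)$,
\[
\Ex[R_T]\le T\Delta\Big(\frac VT,\frac{\lambda'}{n}\Big)+7\sqrt{\tau(V+\tau)} .
\]
\end{theorem}

\paragraph{Parameter-Free Algorithms}
We handle an unknown $Q^*$ by a geometric grid of learning rates with geometrically decaying weights,
an idea we take from \citet{clw}. Let
\[
A=\{1+2^j:\ 0\le j\le\lceil\log_2T\rceil\},\qquad \pi_a=\frac1{2(a-1)},\qquad\text{so that }
\sum_{a\in A}\pi_a\le1 .
\]
We handle an unknown $Q$ by shrinking the penalties as movement is observed, without restarting. Let
$S$ be the running sum of the squared Euclidean distances between consecutively queried vectors.
Define the \emph{level} $M=\min\{K,2^{\lceil\log_2\max\{1,S\}\rceil}\}$. The parameter-free version of
Algorithm~\ref{alg:pot} uses the penalties of the current level,
\[
H_a(N)=\begin{cases}2\pi_aG(N)/M,&M<K,\\ \pi_aN/K,&M=K.\end{cases}
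\]
A queried vector that changes the level updates $m$ and $S$, but is not appended to $Z$.

\begin{theorem}\label{thm:free}
On every loss sequence, and simultaneously for all experts $i$, the parameter-free algorithm satisfies
\[
\Ex[\Lh]-T\mu_i=\order\big(\sqrt{Q_i\tau\Lambda_i}+\tau\Lambda_i\big),\qquad
\Lambda_i=\log\big(2+\min\{K,Q/\tau\}\big)+\log(1+Q_i/\tau).
\]
\end{theorem}

For the best expert, $\Lambda_i$ has the same order as $\log\kappa+\log(1+Q^*/\tau)$, with $\kappa$
evaluated at the actual variations. Also, $\Lambda_i=\order(\log(2+Q/\tau))$ and $Q/\tau\le Kn/4$. The
bound is therefore free of $K$, and is never of larger order than the one derived from \citet{clw}.

\section{An Application to Revealing Action Games}

Consider a partial monitoring game with $K$ actions and losses in $[0,1]$, in which one action
reveals the outcome. As \citet{mg} observed, this is label efficient prediction with a price of at
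most $1$ per query. Play the revealing action when $d_t=1$, and follow Algorithm~\ref{alg:prod}
otherwise. This gives the following bound, which needs no relation between $V$ and $K$. It is proved
in Appendix~\ref{app:rev}.

\begin{corollary}\label{cor:rev}
Let $0<V\le T/4$. With a suitable query probability, and whenever $Q^*\le V$,
\[
\Ex[R_T]\le3\big(\tfrac12VT\log K\big)^{1/3}+2\sqrt{T\log K}.
\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

We hide one good expert among $k$, as in \citet{cls}. We use Bernoulli losses with small means, as in
\citet{gl} and \citet{mg}. There are three changes. We choose $k$ according to the total variation
available. We freeze the losses before they can leave $\cV(V,W)$. Finally, we replace Fano's
inequality by a strong converse argument in the manner of \citet{wolf}. Proofs are in
Appendix~\ref{app:lower}.

Let $\bar p\in[0,1/2]$ solve $\bar p(1-\bar p)=V/T$. Fix integers $2\le k\le K$ and $J\ge1$, and
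numbers $0\le p<q<1$. Draw $I$ uniformly from $\{1,\dots,k\}$. Given $I$, let $y_1,\dots,y_T$ have
independent entries, with
\[
y_{t,I}\sim\Ber(p),\qquad y_{t,i}\sim\Ber(q)\ \text{ for }i\le k,\ i\ne I,\qquad
y_{t,i}=1\ \text{ for }i>k .
\]
Call round $t$ \emph{live} if both of the following hold:
\begin{itemize}
\item $\sum_{s<t}\sum_{i\le k,\,i\ne I}y_{s,i}<J$;
\item either $p=0$ or $\sum_{s<t}y_{s,I}<\lfloor\bar pT\rfloor$.
\end{itemize}
In live rounds put $\ell_t=y_t$. In the other rounds, let $\ell_t$ be $y_t$ with its first $k$
coordinates set to zero.

\begin{lemma}\label{lem:plant}
Every realization has $Q^*\le Q_I\le V$ and $Q\le Q_I+J+k-2$. Let $\xi_1,\dots,\xi_n$ be independent
copies of the log-likelihood ratio $\log\frac{d\Ber(p)}{d\Ber(q)}$ under $\Ber(p)$. For every learner
and every real $\theta$,
\[
\Ex[R_T]\ge T(q-p)\Big(1-\PP(\text{round $T$ is not live})-\frac{e^\theta}{k}
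-\PP\Big(\sum_{s=1}^n\xi_s>\theta\Big)\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, $\MR\ge\frac1{45}\max\{\sqrt{V\tau},\tau\}$.
Moreover, $\MR\ge(1-o(1))\,T\Delta(V/T,\lambda/n)$ as $\kappa\to\infty$, uniformly in the parameters.
\end{theorem}

\paragraph{The Price of Not Knowing the Variation}
For $K=2$, a tuned learner has regret $\order(\sqrt{Q^*\tau}+\tau)$. The next result, applied with
$R_0=\order(\tau)$, shows that no learner achieves this for all $Q^*$ at once. The term
$\log(1+Q_i/\tau)$ in Theorem~\ref{thm:free} is therefore needed. This is a label efficient form of a
trade-off that goes back to \citet{ekmw}.

\begin{theorem}\label{thm:price}
Suppose that a learner has $\Ex[R_T]\le R_0$ on every sequence with $Q^*=0$, where $R_0\ge\tau$. Let
$V\le T/4$ satisfy $r:=\sqrt{V\tau}/R_0\ge400$. Then $\Ex[R_T]\ge\frac1{21}\sqrt{V\tau\log r}$ on some
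sequence with $Q\le V$.
\end{theorem}

\section{Conclusion}

The difficulty of label efficient prediction with low variation is governed by the variation of the
best expert and by the effective number of experts $\kappa$. We have found the minimax regret up to
constants for every $\kappa$, and to first order for large $\kappa$. Our results concern expected
regret against an oblivious adversary, and the characterization assumes $W\ge T/n$. We leave open the
range $W<T/n$, the leading constants for bounded $\kappa$ and for parameter-free learners, and the
corresponding characterization for label efficient bandits.

\appendix

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:Delta}]
(i) The pair $(0,1-e^{-c})$ is feasible, and clearly $\Delta\le1$. For the other two bounds we use
\[
\kl(p,p+d)=\int_0^d\frac{u\,du}{p(1-p)+(1-2p)u-u^2}.
\]
For $v>0$, take $p\le1/2$ with $p(1-p)=v$, and $d^2=2vc/(1+2c)$. Then $d^2<v\le(1-p)^2$, and the
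integral is at most $d^2/(2(v-d^2))=c$. Hence $\Delta\ge d$.

For a maximizer, the same formula gives $c\ge\int_0^\Delta\frac{u}{v+u}\,du$. If $v=0$, this says that
$\Delta\le c$. Otherwise put $s=\sqrt{2c/v}$ and $d=v(s+s^2/2)=\sqrt{2vc}+c$. Then
\[
\int_0^d\frac{u}{v+u}\,du=d-v\log(1+s+s^2/2)\ge d-vs=c,
\]
so $\Delta\le d$.

(ii) The first inequality is clear. If $(p,q)$ is feasible for $\theta c$, then $(p,p+(q-p)/\theta)$
is feasible for $c$, by convexity of $\kl(p,\cdot)$.

(iii) Put $x=c+\sqrt{pq}$. Since $p\log(q/p)\le\sqrt{pq}$, we have $(1-p)\log\frac{1-p}{1-q}\le x$. By
concavity of $1-e^{-x}$,
\[
q-p\le(1-p)\big(1-e^{-x/(1-p)}\big)\le1-e^{-x}\le1-e^{-c}+\sqrt{pq}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\Delta=q-p>0$. If $v=0$, then $a_0=1$ and $X$ is constant. The left side equals
$(1+h-X)(1-e^{-c})\le\Delta+ch$. Assume from now on that $v>0$.

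\emph{Optimality conditions.} We have $q<1$ and $\kl(p,q)=c$. Let $g(\mu)=\kl(\mu,\mu+\Delta)$. No
$\mu\in[0,1/2]$ with $\mu(1-\mu)\le v$ can have $g(\mu)<c$, since $\Delta$ could then be increased. As
$g'(\mu)\to-\infty$ when $\mu\downarrow0$, it follows that $p>0$, and so $a_0>1$. It also follows that
$g'(p)\le0$, with equality if $p(1-p)<v$.

\emph{Reduction to $h=0$.} Let $\Gamma(a)=\exp\Ex\log(a-X)$. By Jensen's inequality,
$\Gamma'(a)=\Gamma(a)\,\Ex[1/(a-X)]\ge1$. The left side of the lemma thus has derivative at most
$1-e^{-c}\le c$ in $a$, so it suffices to treat $a=a_0$. With $b=a-1$ we have
\[
b=\frac{p(1-q)}{\Delta},\qquad a=\frac{q(1-p)}{\Delta},\qquad a-q=\frac{q(1-q)}{\Delta}.
\]
Consequently,
\begin{equation}\label{eq:ids}
p\log b+(1-p)\log a-\log(a-q)=c,\qquad g'(p)=-\log\frac ab+\frac1{a-q}.
\end{equation}
Let $\mu=\Ex X$. If $a-\mu-\Delta\le0$, there is nothing to prove. Otherwise we must show that
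\[
D:=\Ex\log(a-X)-\log(a-\mu-\Delta)\ge c .
\]

\emph{Case 1: $\mu\le p$ or $p(1-p)<v$.} Concavity of the logarithm gives
\[
D\ge f(\mu):=\mu\log b+(1-\mu)\log a-\log(a-\mu-\Delta).
\]
The function $f$ is convex. By \eqref{eq:ids}, $f(p)=c$ and $f'(p)=g'(p)$. Hence
$f(\mu)\ge c+g'(p)(\mu-p)\ge c$.

\emph{Case 2: $\mu>p$ and $p(1-p)=v$.} Put $Y=1-X$, $s=\Ex Y<1-p$ and $r=\Ex[Y^2]/s\in[s,1]$, with
$r=0$ if $s=0$. For $u\ge0$, Cauchy--Schwarz gives $\Ex\frac{Y}{1+uY}\ge\frac{s}{1+ru}$. Since
$b+s-\Delta>0$,
\begin{align*}
D&=\int_0^{1/b}\Big(\Ex\frac{Y}{1+uY}-\frac{s-\Delta}{1+(s-\Delta)u}\Big)du
\ \ge\ \int_0^{1/b}\frac{\Delta-(r-s)(s-\Delta)u}{(1+ru)(1+(s-\Delta)u)}\,du .
\end{align*}
We claim that $(r-s)(s-\Delta)\le p(1-q)=b\Delta$. If $s\le\Delta$, the left side is nonpositive.
Otherwise it equals
\[
\Var(X)\Big(1-\frac\Delta s\Big)\le p(1-p)\Big(1-\frac{\Delta}{1-p}\Big)=p(1-q).
\]
So the numerator is at least $\Delta(1-bu)\ge0$. The denominator is positive and at most
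$(1+u)(1+(1-q)u)$. Therefore
\[
D\ge\int_0^{1/b}\frac{\Delta(1-bu)\,du}{(1+u)(1+(1-q)u)}
=\int_0^{1/b}\Big(\frac{1-p}{1+u}-\frac{1-q}{1+(1-q)u}\Big)du .
\]
The last integral is $(1-p)\log\frac ab-\log\frac{a-q}{b}$, which equals $c$ by \eqref{eq:ids}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prod}]
A query in round $t$ multiplies the total weight by $a-\inn{x_t,\ell_t}$. So for every $i$,
\[
\sum_td_t\log(a-\inn{x_t,\ell_t})\ge\sum_td_t\log(a-\ell_{t,i})-\log K .
\]
Take expectations, using that $d_t$ is independent of $x_t$, and divide by $\epsilon T=n$. Jensen's
inequality gives
\[
\log\big(a-\Ex[\Lh]/T\big)\ge\frac1T\sum_t\log(a-\ell_{t,i})-\frac{\log K}{n}.
\]
Let $i$ be a best expert with $Q_i\le V$, and let $X$ be its loss in a uniformly random round. Then
$\Ex X=\mu_i$ and $\Var X\le V/T$. With $c=\log K/n$, the last display says that
\[
\Ex[R_T]/T\le a-\Ex X-e^{-c}\exp\big(\Ex\log(a-X)\big).
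\]
Now apply Lemmas~\ref{lem:key} and~\ref{lem:Delta}(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $Z$ have length $j$, and let $F(z)=\Phi(Z\circ z)+\gamma\|z-m\|_2^2$. This function is continuous.
We show that it is convex. For fixed $\phi$, the ratio $N=N_{a,i}(Z\circ z,\phi)$ is a constant
multiple of $a-z_i$. The penalty $H_a$ is continuously differentiable, and $N^2H_a''(N)\le\beta_a$ for
$N\ne1$. Hence, except at one point at most,
\[
\frac{\partial^2}{\partial z_i^2}H_a(N)=\frac{N^2H_a''(N)}{(a-z_i)^2}\le\frac{\beta_a}{(a-1)^2}.
\]
These bounds sum to $2\gamma$ over $a$. Thus $F$ is a maximum over $\phi$ of convex functions of $z$.

Next, fix $z$ and put $y=\min_iz_i$. Let $\phi$ attain the maximum in $\Phi(Z)$. The inequality of
arithmetic and geometric means gives
\[
\Big(a-\frac{\phi+y}{j+1}\Big)^{j+1}\ge\Big(a-\frac\phi j\Big)^j(a-y),
\]
where the first factor on the right is $1$ if $j=0$. Since $a-z_i\le a-y$, we obtain
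$N_{a,i}(Z\circ z,\phi+y)\le N_{a,i}(Z,\phi)$ for all $a$ and $i$. The penalties are nondecreasing, so
$F(z)\ge\Phi(Z\circ z)\ge\Phi(Z)+y$. By the minimax theorem for continuous convex--concave functions
on compact convex sets,
\[
\max_{x\in\Omega}\min_z\{F(z)-\inn{x,z}\}=\min_z\{F(z)-\min_iz_i\}\ge\Phi(Z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The inequality $\log u\le u-1$ gives $\psi(y)\ge y$. For the empty list, $\Phi\le0$ and the claim is
clear. For a list of length $j\ge1$ and $N=N_{a,i}(Z,\phi)$, the same inequality gives
\[
\rho\log N=\sum_s\rho\log\frac{a-z_{s,i}}{\rho}-j\rho\log\frac{a-\phi/j}{\rho}
\ge\phi-\sum_s\psi(z_{s,i}).
\]
All penalties are nonnegative. Keeping only the one for $(a,i)$, we get
\[
\Phi(Z)\le\sum_s\psi(z_{s,i})+\sup_{N>0}\{\rho\log N-\beta G(N)\}.
\]
The supremum is attained at $N=1+\rho/\beta$, and so is at most $\rho\log(1+\rho/\beta)$.
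\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimfree}]
Let $S$ be the sum of the squared distances between consecutively queried vectors, and let
$\mu=(\mu_1,\dots,\mu_K)$. Then $S\le4\sum_td_t\|\ell_t-\mu\|_2^2$, so
\begin{equation}\label{eq:S}
\Ex S\le4Q/\tau .
\end{equation}
Let $i$ be a best expert with $Q_i\le V$, and put $\beta=a/\kappa'$. Sum Lemma~\ref{lem:step} over all
queries after the first, and note that $\Phi(\emptyset)=0$. The first queried round costs at most $1$.
Lemma~\ref{lem:compare} and $\psi\ge0$ then give, for any fixed $\rho>0$,
\[
\sum_td_t\inn{x_t,\ell_t}\le1+\sum_td_t\psi(\ell_{t,i})+\rho\log(1+\rho/\beta)
+\frac{\beta S}{2(a-1)^2}.
\]
Taking expectations and multiplying by $\tau$,
\begin{equation}\label{eq:master}
\Ex[\Lh]\le\sum_t\psi(\ell_{t,i})+\tau\rho\log(1+\rho/\beta)+\tau+\frac{2\beta Q}{(a-1)^2}.
\end{equation}
Put $c=\lambda'/n$ and $\rho=e^{-c}\prod_t(a-\ell_{t,i})^{1/T}$. Then
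$\sum_t\psi(\ell_{t,i})=T(a-\rho-\rho c)$. Since $\rho\le a$, we also have
$\tau\rho\log(1+\rho/\beta)\le T\rho c$. The first two terms of \eqref{eq:master} thus sum to at most
$T(a-\rho)$. Lemma~\ref{lem:key} with $h=\sqrt{1+V/\tau}/(1+\lambda)$ yields
\[
\Ex[R_T]\le T\Delta(V/T,c)+\tau\lambda'h+\tau+\frac{2aQ}{\kappa'(a-1)^2}.
\]
Let $E=\sqrt{\tau(V+\tau)}\ge\tau$. We have
\begin{equation}\label{eq:lambda}
\lambda\le\lambda'\le\log2+\lambda+2\log(1+\lambda)\le2(1+\lambda),
\end{equation}
so $\tau\lambda'h\le2E$. Finally,
\[
\frac{a}{(a-1)^2}\le\frac1h+\frac1{h^2}\le\frac{2(1+\lambda)^2}{\sqrt{1+V/\tau}}.
\]
Together with $Q\le\kappa(V+\tau)$, this bounds the last term by $4E$.
\end{proof}

\begin{lemma}\label{lem:budget}
For an integer $n\ge1$, let $n'=n-\sqrt{2n\log n}$. Then $n/8\le n'\le n$. Run any of our algorithms
with $n'$ in place of $n$. If it asks for an $(n+1)$st query, stop querying and play arbitrarily. This
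modification increases the expected loss by at most $\tau=T/n$.
\end{lemma}

\begin{proof}
We have $\sqrt{2\log n/n}\le\sqrt{2/e}<7/8$. The number of requested queries is binomial with mean
$n'$. By the Chernoff bound, it exceeds $n$ with probability at most
\[
\exp\big(n-n'-n\log(n/n')\big)\le\exp\big(-(n-n')^2/(2n)\big)=1/n .
\]
On this event the additional loss is at most $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=T\Delta(V/T,\lambda/n)$ and $E=\sqrt{\tau(V+\tau)}$. By Lemma~\ref{lem:Delta}(i),
\begin{equation}\label{eq:B}
B=\Theta\big(\min\{T,\sqrt{V\tau\lambda}+\tau\lambda\}\big).
\end{equation}
If $\kappa=K$, use Theorem~\ref{thm:prod}, with $h$ small if $V=0$. Otherwise $W\le\kappa(V+\tau)$, and
we use Theorem~\ref{thm:dimfree}. In both cases we apply Lemma~\ref{lem:budget}. Since
$\tau\le T/n'\le8\tau$, the hypothesis on $Q$ is preserved. By Lemma~\ref{lem:Delta}(ii),
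\[
\MR\le T\Delta(V/T,\lambda'/n')+57E\le\frac{n\lambda'}{n'\lambda}\,B+57E .
\]
Now $E\le\sqrt{V\tau}+\tau\le2T/\sqrt n$, so \eqref{eq:B} gives
\[
\frac{\MR}{B}\le\frac{n\lambda'}{n'\lambda}+\order\big(n^{-1/2}+\lambda^{-1/2}\big).
\]
By \eqref{eq:lambda} and $\lambda\ge\log2$, the right side is always $\order(1)$. As $\kappa\to\infty$,
it is $1+o(1)$ uniformly over $n>\sqrt\lambda$. For $n\le\sqrt\lambda$ we use instead
$\MR\le T\le B/(1-e^{-\sqrt\lambda})$. This proves the upper bounds in (a) and (b).

Theorem~\ref{thm:lower} gives the lower bound in (b). In particular, $\MR\ge B/2$ whenever $\kappa$
exceeds a universal constant $\kappa_0$. For $\kappa\le\kappa_0$, \eqref{eq:B} gives
$B=\order(\sqrt{V\tau}+\tau)$, and the first part of Theorem~\ref{thm:lower} completes (a).
\end{proof}

\section{Proof of the Parameter-Free Bound}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
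Let $M$ and $S$ denote the final values. The level starts at $1<K$, so the initial potential is $0$.
The level changes at most $\lceil\log_2M\rceil$ times. We sum Lemma~\ref{lem:step} over the appended
vectors, and account for three further costs.
\begin{itemize}
\item The first query, and each query that changes the level, costs at most $1$.
\item At a level $M'<K$ we have $\gamma\le1/M'$. The vectors appended at that level contribute at most
$M'$ to $S$, so their quadratic terms sum to at most $1$. At level $K$ we have $\gamma=0$.
\item A move to a higher level below $K$ reduces the penalties, so it does not decrease $\Phi$. The
move to level $K$ decreases $\Phi$ by at most $2$, because $N\le2G(N)+2$ for all $N\ge0$.
\end{itemize}
With $\Phi$ taken at the final level, this gives
\[
\sum_td_t\inn{x_t,\ell_t}\le\Phi(Z)+6+2\log_2M .
\]
Fix an expert $i$ and $a=1+b\in A$. At the final level, $H_a\ge G/(2bM)$, since $N\ge G(N)$. Apply
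Lemma~\ref{lem:compare} with $\rho=a-\mu_i\in[b,2b]$. For $y\in[0,1]$,
\[
\psi(y)-y=\int_\rho^{a-y}\frac{u-\rho}{u}\,du\le\frac{(y-\mu_i)^2}{2b}.
\]
As $\psi\ge0$, we may extend the sum in Lemma~\ref{lem:compare} to all queried rounds. Taking
expectations and multiplying by $\tau$,
\[
\Ex[\Lh]-T\mu_i\le\frac{Q_i}{2b}+\tau\,\Ex\big[2b\log(1+4b^2M)+6+2\log_2M\big].
\]
We have $M\le\min\{K,1+2S\}$, so $\Ex M\le\min\{K,1+8Q/\tau\}$ by \eqref{eq:S}. Let $b$ be the least
power of two that is at least $\max\{1,\sqrt{Q_i/(\tau\Lambda_i)}\}$. Then $1+b\in A$, because
$Q_i\le T/4$, $\tau\ge1$ and $\Lambda_i\ge\log2$. Also $\log b=\order(\Lambda_i)$. By Jensen's
inequality, the right side is at most
\[
\frac{Q_i}{2b}+\order(\tau b\Lambda_i)=\order\big(\sqrt{Q_i\tau\Lambda_i}+\tau\Lambda_i\big).\qedhere
\]
\end{proof}

\section{Proof for Revealing Action Games}\label{app:rev}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
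Let $\epsilon=\max\{(V\log K/(2T^2))^{1/3},\sqrt{\log K/T}\}$. If $\epsilon>1$, the claimed bound
exceeds $T$. Otherwise Theorem~\ref{thm:prod} bounds the regret, including the price of the queries, by
\[
\epsilon T+\sqrt{2V\log K/\epsilon}+\log K/\epsilon .
\]
Put $u=(VT\log K/2)^{1/3}$. The three terms are at most $u+\sqrt{T\log K}$, $2u$ and $\sqrt{T\log K}$
respectively.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We use a standard observation \citep{cls}. The decision to query in a round is made before that
round's vector is seen. So if the loss vectors are i.i.d., the law of the learner's choices is unchanged
when we draw $n$ i.i.d.\ vectors in advance and answer each query with the next unused one. Each choice
is then a fixed function of these $n$ vectors and of independent randomness.

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
The losses are binary, so $Q_i=T\mu_i(1-\mu_i)$. By construction, $\min_i\mu_i\le\mu_I\le\bar p\le1/2$.
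This gives $Q^*\le Q_I\le V$. The other experts among the first $k$ have total loss at most
$(J-1)+(k-1)$, which also bounds their total variation. The remaining experts have no variation.

Whether round $t$ is live is determined by $I$ and $y_1,\dots,y_{t-1}$. Condition on these and on $i_t$.
The mean of $\ell_{t,i_t}-\ell_{t,I}$ is then nonnegative, and it is at least $q-p$ if the round is live
and $i_t\ne I$. The live rounds form an initial segment. In them, $i_t$ equals the choice $i_t'$ that the
learner makes on the sequence $(y_t)$ with the same randomness. Hence
\[
\Ex[R_T]\ge(q-p)\sum_t\big(1-\PP(\text{round $T$ is not live})-\PP(i_t'=I)\big).
\]
Represent $i_t'$ as in the observation above. Let $\PP_i$ be the law given $I=i$, and let $\PP_0$ be the
law under which the first $k$ coordinates are all $\Ber(q)$. Under $\PP_i$, the variable
$\log(d\PP_i/d\PP_0)$ is distributed as $\sum_{s\le n}\xi_s$. Therefore
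\[
\PP_i(i_t'=i)\le e^\theta\,\PP_0(i_t'=i)+\PP\Big(\sum_{s\le n}\xi_s>\theta\Big).
\]
Averaging over $i\le k$ finishes the proof.
\end{proof}

\paragraph{A Two-Point Construction}
Let $T\ge2$, $T_0=\lfloor T/2\rfloor\ge T/3$, $\sigma=\sqrt{V/T}\le1/2$ and $0<\delta\le1/2$. We define
two laws $\PP_+$ and $\PP_-$. Expert $1$ always has loss $1/2$, and experts $3,\dots,K$ always have loss
$1$. For $t\le T_0$, expert $2$ has loss $1/2+\sigma\zeta_t$, where the $\zeta_t$ are independent signs
with mean $\pm\delta$. For $t>T_0$, its loss is $1/2\pm\sigma$.

Every realization has $Q^*\le Q\le\sigma^2T=V$. Under $\PP_+$, expert $1$ is always a best expert, so
$Q^*=0$. Let $f_\pm$ be the probability under $\PP_\pm$ that the learner plays expert $2$ in a uniformly
random round $t\le T_0$. Comparing with expert $1$ and with expert $2$ respectively gives
\begin{equation}\label{eq:two}
\Ex_+[R_T]\ge T_0\sigma\delta f_+,\qquad \Ex_-[R_T]\ge T_0\sigma\delta(1-f_-).
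\end{equation}
The observation above, applied to the first $T_0$ rounds, and the data processing inequality give
\begin{equation}\label{eq:dp}
\kl(f_-,f_+)\le n\delta\log\frac{1+\delta}{1-\delta}\le3n\delta^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The bound for all $\kappa$.} Apply Lemma~\ref{lem:plant} with $k=2$, $p=0$, $q=1/(8n)$,
$J=\lfloor\tau\rfloor$ and $\theta=-n\log(1-q)$. Then $Q^*=Q_I=0$ and $Q\le\tau\le W$. By Markov's
inequality, round $T$ fails to be live with probability at most $Tq/J\le1/4$. Also $e^\theta/2\le4/7$,
and $\sum_s\xi_s=\theta$ surely. Thus
\[
\MR\ge\frac\tau8\Big(1-\frac14-\frac47\Big)\ge\frac{\tau}{45}.
\]
If $T=1$, then $\sqrt{V\tau}\le\tau$ and we are done. Otherwise use the two-point construction with
$\delta=1/(3\sqrt n)$. By \eqref{eq:dp} and Pinsker's inequality, $f_--f_+\le1/2$. So one of the two
bounds in \eqref{eq:two} is at least $T_0\sigma\delta/4\ge\sqrt{V\tau}/36$.

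\emph{The bound as $\kappa\to\infty$.} Fix $\delta\in(0,1)$. Every $o(1)$ below is bounded in terms of
$\kappa$ and $\delta$ alone. Put $v=V/T$ and $c=\min\{\lambda/n,\sqrt\lambda\}$.

\emph{Step 1: the means.} We find a pair $(p_1,q_1)$ that is feasible for $\Delta(v,c)$ and satisfies
\begin{equation}\label{eq:pair}
q_1-p_1\ge(1-o(1))\Delta(v,\lambda/n),\qquad\text{and either }p_1=0\text{ or }p_1T\ge\lambda^{1/4}.
\end{equation}
If $n\le\sqrt\lambda$, take $(0,1-e^{-\sqrt\lambda})$. Otherwise $c=\lambda/n$, and $\Delta=\Delta(v,c)$
satisfies
\[
T\Delta\ge n(1-e^{-\lambda/n})\ge\tfrac12\min\{n,\lambda\}\ge\tfrac12\sqrt\lambda .
\]
Let $(p_0,q_0)$ be a maximizer. If $p_0T\ge\lambda^{1/4}$, take this pair. If not, then
$p_0\le2\lambda^{-1/4}\Delta$, so $\sqrt{p_0q_0}\le p_0+\sqrt{p_0\Delta}=o(1)\Delta$. By
Lemma~\ref{lem:Delta}(iii), the pair $(0,1-e^{-c})$ then satisfies \eqref{eq:pair}.

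We apply Lemma~\ref{lem:plant} with
\[
(p,q)=(1-\delta)(p_1,q_1),\quad k=\lfloor\kappa/\lambda^2\rfloor,\quad
J=\lfloor(\kappa-2)(V+\tau)/2\rfloor,\quad \theta=(1-\delta/2)\lambda .
\]
For large $\kappa$ we have $2\le k\le K$. Since $\tau\ge1$, we also have
$Q\le V+J+k\le(\kappa-2)(V+\tau)\le W$. So every realization lies in $\cV(V,W)$.

\emph{Step 2: the last round is live.} Since $\bar p\le2v$, Lemma~\ref{lem:Delta}(i) gives
\[
Tq\le2V+\sqrt{2V\tau\lambda}+\tau\lambda=\order\big((V+\tau)\lambda\big).
\]
By Markov's inequality, the first condition for being live fails with probability at most
$kTq/J=\order(1/\lambda)$. If $p>0$, then $p\le(1-\delta)\bar p$ and $\bar pT\ge\lambda^{1/4}$. By
Chebyshev's inequality, the second condition fails with probability at most
$\bar pT/(\delta\bar pT-1)^2=o(1)$.

\emph{Step 3: the good expert is not identified.} Clearly $e^\theta/k=o(1)$. Joint convexity of $\kl$
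gives $\Ex\xi_1=\kl(p,q)\le(1-\delta)c$, so $\Ex\sum_s\xi_s\le(1-\delta)\lambda$.

The largest value of $\xi_1$ is $\bar\xi=\log\frac{1-p}{1-q}>0$. Since $p\le1/2$, we have
$\kl(p,q)\ge\bar\xi/2-1/e$, and so $\bar\xi\le2c+1$. For every $x\le\bar\xi$,
\[
x^2\le(2+\bar\xi)(e^{-x}-1+x).
\]
This follows from $e^{-x}\ge1-x+x^2/2$ when $x\le0$, and from $e^{-x}\ge(2-x)/(2+x)$ when $x\ge0$. As
$\Ex e^{-\xi_1}\le1$, we get $\Ex\xi_1^2\le(3+2c)c$. Hence
$\Var\sum_s\xi_s\le(3+2\sqrt\lambda)\lambda$. Chebyshev's inequality now gives
\[
\PP\Big(\sum_s\xi_s>\theta\Big)\le\frac{(3+2\sqrt\lambda)\lambda}{(\delta\lambda/2)^2}=o(1).
\]

Lemma~\ref{lem:plant} and \eqref{eq:pair} yield $\MR\ge(1-\delta-o(1))\,T\Delta(v,\lambda/n)$. Since
$\delta$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We have $r\le\sqrt{V/\tau}\le\sqrt n$. So $T\ge2$, and $\delta=\sqrt{\log r/(12n)}$ is at most $1/2$. Use
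the two-point construction with this $\delta$, and note that
$T_0\sigma\delta\ge\frac13\sqrt{V\tau\log r/12}$.

Suppose that $f_-\ge1/2$. Then $\kl(f_-,f_+)\ge\frac12\log(1/f_+)-\log2$, so \eqref{eq:dp} gives
$f_+\ge\frac14e^{-6n\delta^2}=\frac14r^{-1/2}$. By \eqref{eq:two} and $r\ge400$,
\[
\Ex_+[R_T]\ge R_0\,\frac{\sqrt{r\log r}}{12\sqrt{12}}>R_0 .
\]
This is impossible, because $Q^*=0$ under $\PP_+$. Hence $f_-<1/2$, and \eqref{eq:two} gives
\[
\Ex_-[R_T]\ge\frac16\sqrt{\frac{V\tau\log r}{12}}\ge\frac1{21}\sqrt{V\tau\log r}.
\]
Some realization of the losses attains at least this average.
\end{proof}

\end{document}
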